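# Exact Thresholds for Learning Invariant Signal Models from One Non-Random Operator via Isometric Orbit Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-supervised methods such as equivariant imaging learn a signal model from a single incomplete linear operator, using only the invariance of the model under a group. Existing identification theorems concern almost every operator, so they give no guarantee for an actual sampling mask. They also require more than $2k$ measurements for a $k$-dimensional model, although the experiments of Tachella, Chen and Davies suggest that about $k$ suffice for typical models. We resolve both questions for finite groups, with "typical" understood in the prevalence sense of embedding theory. We lift a signal to the matrix of its translates, which resembles the isometric delay embedding of Shu, Li, Jin and Zhou, and count the linear constraints that a spurious signal imposes on the model. This gives an exact threshold for every fixed operator. For translations on a finite abelian group $G$ and an arbitrary mask $\Omega$, typical $k$-dimensional models are identified if and only if $k<|\Omega+H|-|H|$ for every subgroup $H$ with $\Omega+H\ne G$. For signals of prime length, any $k+2$ observed positions therefore suffice, and no $k+1$ do. For generic operators on $\mathbb R^n$ and $k<n/2$, we prove that $m>k+\lceil\kappa\rceil$ measurements suffice, where $\kappa$ is the largest ratio of multiplicity to dimension among the irreducible components of the action. This bound is exact for every permutation action.

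## 1 Introduction

In many sensing problems complete signals are never available for training. Every example passes through the same operator $A\in\mathbb R^{m\times n}$ with $m<n$, so the same pixels or time slots are missing in all records. Learning can still be possible if the set $X$ of signals is invariant under a group of transformations $T_g$. A measurement of one signal through $A$ is then also a measurement of another signal through $AT_g$. Equivariant imaging [3] is built on this observation, and [14] surveys the area.

The basic theoretical question is when $X$ can be recovered from $AX$. Tachella, Chen and Davies [13] showed that $m\ge\kappa$ is necessary, where $\kappa$ is defined in Section 2.1 and equals $1$ for translations. For cyclic groups they proved that a $k$-dimensional model is identified by almost every $A$ when $m>2k+\kappa+1$ [13, Theorem 9]. They also conjectured a version of this worst-case bound for compact groups, which is not our subject.

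We address two other gaps. First, masks form a null set of operators. The theorem therefore does not apply to inpainting or to missing time slots, although inpainting with shifts is among the motivating applications in [13]. Second, the discussion following that theorem reports experimental evidence that typical models need only $m>k+\kappa$. To our knowledge this has not been proved. The usual embedding argument does not reach it, because $A$ need not be injective on $X$ when $m\le 2k$.

Our interest in non-random masks comes from a different problem. Shu, Li, Jin and Zhou [12] complete a time series with non-random missing entries by arranging its cyclic shifts in an isometric Hankel tensor. This lift replaces an arbitrary mask by the family of its translates, which covers all positions evenly. They combine this regularity with a prescribed low-rank prior. We show when the prior itself can be learned. Table 1 summarizes the results.

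**Table 1.** Conditions for identifying a $k$-dimensional invariant model.

| Result | Operator | Models | Group | Condition |
|---|---|---|---|---|
| [13, Theorem 9] | almost every | all | cyclic | $m>2k+\kappa+1$, sufficient |
| [13], experiments | random | typical | examples | $m>k+\kappa$, unproved |
| Theorem 4.2 | every | typical | finite | $k<\tau(A)$, exact |
| Theorem 4.3 | every mask | typical | translations | $k<\min_H(\lvert\Omega+H\rvert-\lvert H\rvert)$, exact |
| Theorem 4.4 | almost every | typical, $k<n/2$ | finite | $m>k+\lceil\kappa\rceil$, exact for permutation actions |

The contributions are as follows.

- We assign to every operator a number $\tau(A)$, determined by finitely many matrix ranks. Below this dimension, typical models and their distributions are identified. From this dimension on, identification fails on an open set of models.
- We compute $\tau$ in closed form for every single-channel mask under translations. For multichannel series of prime length, we bound it by the minimum temporal sampling rate of [12].
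- We prove the experimentally observed threshold $k+\kappa$ for generic operators, with $\kappa$ rounded up when it is not an integer.

Several ingredients have precedents. The notion of typicality and the covering argument in Lemma 3.2 are due to Sauer, Yorke and Casdagli [11]. Almost sure injectivity with $m>k$, used in Proposition 4.5, is familiar from probabilistic embedding theorems [1]. Pimentel-Alarcón, Boston and Nowak [8] identify a single linear subspace from labelled coordinate projections under an expansion condition resembling ours. Here the model is nonlinear, and the shift behind each observation is unknown. Ambiguity caused by repeated fragments is the theme of shotgun assembly [6]. The isoperimetric quantity in Lemma 3.3 is, for one channel, the connectivity of a Cayley digraph, studied by Hamidoune [4].

Section 2 fixes the setting, and Section 3 develops the embedding and the counting lemmas. Section 4 states the identification theory, Section 5 applies it, and Section 6 concludes. The longer proofs are in the appendices.

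## 2 Preliminaries

### 2.1 Group Actions and Dimension

Throughout, $G$ is a finite group with $|G|\ge2$, acting on $\mathbb R^n$ by orthogonal matrices $T_g$. Suppose that the complexified action contains the irreducible representation $\lambda$, of dimension $s_\lambda$, with multiplicity $c_\lambda$. Put

$$\kappa=\max_\lambda c_\lambda/s_\lambda,\qquad d_0=\dim\{v:T_gv=v\text{ for all }g\}.$$

Then $d_0\le\kappa$, and $\kappa$ is an integer when $G$ is abelian. If $G$ permutes the coordinates, then $\kappa=d_0$ is the number of coordinate orbits. Indeed, each orbit gives a subrepresentation of the regular representation that contains the trivial representation once.

The dimension of a compact set means its upper box-counting dimension. We write $[j]=\{1,\dots,j\}$. The operator $A$ has rank $m$, with $1\le m<n$.

### 2.2 Model Identification from One Operator

**Definition 2.1 (Identification [13]).** For an invariant set $X$, the *inferred set* is

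$$\widehat X=\{v\in\mathbb R^n: AT_gv\in AX\text{ for all }g\in G\}.$$

We say that $A$ *identifies* $X$ if $\widehat X=X$.

The set $\widehat X$ depends only on $AX$, and it is the largest invariant set with that image. If $v\in\widehat X\setminus X$, then adding the orbit of $v$ to $X$ gives another invariant model with the same dimension and the same measurements.

No fixed operator identifies all models. If $X$ is the orbit of a nonzero vector in $\ker A$, then $0\in\widehat X\setminus X$. A theory for a given operator must therefore exclude some exceptional models.

### 2.3 Typical Models

Let $M\subset\mathbb R^d$ be a nonempty compact latent set. A continuous *generator* $F:M\to\mathbb R^n$ defines the invariant model

$$X_F=\bigcup_{g\in G}T_gF(M).$$

A *feature map* is a Lipschitz map $\phi:M\to\mathbb R^D$ whose values at any $|G|$ or fewer distinct points are linearly independent. The monomials of degree less than $|G|$ give one example.

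**Definition 2.2 (Typical identification).** The operator $A$ *identifies typical $k$-dimensional models* if the following holds. For every $M$ of dimension at most $k$, every Lipschitz generator $F_0$ and every feature map $\phi$, it identifies the model generated by

$$F_W=F_0+W\phi$$

for Lebesgue-almost every $W\in\mathbb R^{n\times D}$.

This is prevalence as in [11], with $W$ playing the role of the last layer of a generative model. Every compact invariant set $X$ has the form $X_{F_0}$, with $M=X$ and $F_0$ the identity. The definition thus covers arbitrarily small random perturbations of every compact model.

### 2.4 Two Combinatorial Theorems

**Theorem 2.3 (Kneser [5]).** Let $B,C$ be nonempty subsets of a finite abelian group, and let $H=\{h:h+B+C=B+C\}$. Then $|B+C|\ge|B+H|+|C+H|-|H|$.

In a group of prime order $t$, this gives the Cauchy–Davenport inequality $|B+C|\ge\min\{t,|B|+|C|-1\}$.

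**Theorem 2.4 (Rado [10], in the defect form of Perfect [7]).** Let $V_1,\dots,V_N$ be subspaces of a finite-dimensional vector space. There are vectors $u_s\in V_s$ whose span has dimension

$$\min_{J\subseteq[N]}\Big(\dim\sum_{s\in J}V_s+N-|J|\Big).$$

## 3 Methodology

### 3.1 Isometric Orbit Embedding

Define

$$\mathcal H(v)=|G|^{-1/2}\,[\,T_gv\,]_{g\in G}\in\mathbb R^{n\times|G|}.$$

This map is an isometry for the Frobenius norm. For cyclic shifts it is the full-width delay embedding of [12].

A vector $v$ belongs to $\widehat X$ exactly when every column of $|G|^{1/2}A\mathcal H(v)$ is the measurement of some signal in $X$. Different columns may be explained by different signals. These signals are nevertheless linked by linear equations, because all columns come from one vector $v$. We compare the number of these equations with the number of available latent parameters.

### 3.2 Gluing Patterns

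**Definition 3.1 (Gluing pattern).** A *pattern* $\pi$ with $j$ sources consists of a surjection $\iota:G\to[j]$ and a map $h:G\to G$. Its solution space is

$$S_\pi=\{(v,f_1,\dots,f_j)\in(\mathbb R^n)^{j+1}: AT_gv=AT_{h(g)}f_{\iota(g)}\text{ for all }g\in G\}.\tag{3.1}$$

The pattern is *trivial* if there are $i\in[j]$ and $a\in G$ such that $v=T_af_i$ throughout $S_\pi$. For $I\subseteq[j]$, let $q_\pi(I)$ be the codimension in $(\mathbb R^n)^I$ of the projection of $S_\pi$ onto $(f_i)_{i\in I}$.

There are finitely many patterns. The number $q_\pi(I)$ counts the independent equations that the pattern imposes on the sources in $I$. The first lemma says that a typical generator cannot satisfy too many equations.

**Lemma 3.2 (Avoidance).** Let $j\le|G|$, and let $M_1,\dots,M_j\subseteq M$ be compact sets of dimensions at most $k_1,\dots,k_j$. Let $E\subseteq(\mathbb R^n)^j$ be a subspace of codimension $q>\sum_i k_i$. For almost every $W$, there are no distinct points $y_i\in M_i$ with $(F_W(y_i))_{i}\in E$.

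*Proof.* See Appendix A.1. ∎

### 3.3 Non-Random Masks

Let $G$ be abelian, and consider signals with $p$ channels. They are functions on $\Sigma=G\times[p]$, so $n=p|G|$. The group translates the first coordinate, and $(T_gx)(s)=x(s+g)$.

A *mask* is a proper subset $\Omega=\bigcup_l\Omega_l\times\{l\}$ of $\Sigma$ with every $\Omega_l$ nonempty. The operator $A_\Omega$ restricts a signal to $\Omega$, so $m=|\Omega|$.

The columns of $A_\Omega\mathcal H(v)$ indexed by $C\subseteq G$ reveal $v$ on $C+\Omega$. We measure the expansion of these sets by

$$\gamma(\Omega)=\min\{|C+\Omega|-p|C| : \emptyset\ne C\subseteq G,\ C+\Omega\neq\Sigma\}.\tag{3.2}$$

**Lemma 3.3 (Cost of gluing).** Every nontrivial pattern for $A_\Omega$ with $j$ sources satisfies

$$q_\pi([j])\ge j\,\gamma(\Omega).$$

*Proof.* See Appendix A.2. ∎

If each source is used with a single shift, the lemma follows by counting overlaps. The difficulty is that a source may be reused with many shifts, and the resulting equations can be highly dependent. The proof handles this by giving each shift of a source a weight inversely proportional to the number of shifts used.

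## 4 Identification Theory

### 4.1 Identification Capacity

A pattern is excluded as soon as one subset of its sources is overdetermined. This suggests the following quantity.

**Definition 4.1 (Identification capacity).**

$$\tau(A)=\min_{\pi\text{ nontrivial}}\ \max_{\emptyset\ne I\subseteq[j]}\frac{q_\pi(I)}{|I|}.$$

The *constant pattern* has $j=1$ and $h(g)$ equal to the identity for all $g$. Its solution space contains $(0,f)$ for every $f\in\ker A$. It is therefore nontrivial, and $0\le\tau(A)\le m$.

### 4.2 Main Results

**Theorem 4.2 (Exact threshold for a fixed operator).**

1. If $k<\tau(A)$, then $A$ identifies typical $k$-dimensional models.
2. Let $k$ be an integer with $1\le k<n$ and $k\ge\tau(A)$. There are a Lipschitz generator $F:[0,1]^k\to\mathbb R^n$ and $\varepsilon>0$ such that $A$ fails to identify $X_{F'}$ for every continuous $F'$ with $\|F'-F\|_\infty\le\varepsilon$.

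In particular, for integers $1\le k<n$, typical $k$-dimensional models are identified if and only if $k<\tau(A)$.

*Proof.* See Appendix B. ∎

The definition of $\tau$ involves an enormous number of patterns. The next two theorems evaluate it.

**Theorem 4.3 (Arbitrary masks).** In the setting of Section 3.3,

$$\gamma(\Omega)\le\tau(A_\Omega)\le\min_{H:\,\Omega+H\ne\Sigma}\big(|\Omega+H|-p|H|\big),\tag{4.1}$$

where $H$ ranges over the subgroups of $G$. If $\Omega=\Omega_0\times[p]$, and in particular if $p=1$, then

$$\tau(A_\Omega)=p\min_{H:\,\Omega_0+H\ne G}\big(|\Omega_0+H|-|H|\big).\tag{4.2}$$

*Proof.* See Appendix C. ∎

**Theorem 4.4 (Generic operators).** For almost every $A\in\mathbb R^{m\times n}$,

$$\min\{m-\lceil\kappa\rceil,\ n/2\}\le\tau(A)\le\max\{m-d_0,\ 0\}.\tag{4.3}$$

Hence, for $k<n/2$, typical $k$-dimensional models are identified whenever $m>k+\lceil\kappa\rceil$. For a permutation action and an integer $1\le k<n/2$, they are identified if and only if $m>k+\kappa$.

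*Proof.* See Appendix D. ∎

The range $k<n/2$ includes every case in which the earlier condition $m>2k+\kappa+1$ can hold for an incomplete operator.

Below the threshold the signal distribution is identified as well, even though $A$ may fail to be injective on the model.

**Proposition 4.5 (Distributions).** Let $k<\tau(A)$, fix $M,F_0,\phi$ as in Definition 2.2, and let $\nu$ be a Borel probability measure on $M$. Let $P_W$ be the law of $T_gF_W(y)$, where $y\sim\nu$ and $g$ is independent and uniform. For almost every $W$, the measure $P_W$ is the only invariant Borel probability measure on $\mathbb R^n$ with measurement law $A_\#P_W$.

*Proof.* See Appendix E. ∎

No dimension assumption is placed on the competing measures.

## 5 Applications

### 5.1 Time Series with Missing Slots

**Corollary 5.1.** Let $p=1$ and $m=|\Omega|$.

1. If $n$ is prime, then $\tau(A_\Omega)=m-1$ for every mask.
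2. If $G=\mathbb Z_n$ and $\Omega$ is an interval, then $\tau(A_\Omega)=m-1$ for every $n$.
3. If $\Omega$ lies in a coset of a proper subgroup, then $\tau(A_\Omega)=0$. Otherwise $m/2\le\tau(A_\Omega)\le m-1$.

*Proof.* In (4.2), the subgroup $H=\{0\}$ gives $m-1$. For prime $n$ it is the only admissible subgroup.

An interval with $\Omega+H\ne G$ meets $m$ distinct cosets of $H$. The corresponding value is $|H|(m-1)\ge m-1$.

If $\Omega$ lies in a coset of a proper subgroup $H$, that subgroup gives $0$. Otherwise $\Omega+H$ contains at least two cosets for each admissible $H$, so $|\Omega+H|-|H|\ge|\Omega+H|/2\ge m/2$. ∎

Thus $m>2k$ suffices for every mask that is not confined to a coset of a proper subgroup. The factor $2$ is needed for some masks: if $4\mid n$, then $\Omega=\{0,1\}+4\mathbb Z_n$ has capacity $m/2$.

A single sample can change the capacity drastically. Let $n\ge4$ be even. Observing all even positions gives capacity $0$. After adding one odd position, the admissible subgroups are the proper subgroups of $2\mathbb Z_n$. Each gives the value $n/2$, so the capacity becomes $n/2$.

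### 5.2 Multichannel Time Series

Let $G=\mathbb Z_t$, and allow a different mask in each channel. The minimum temporal sampling rate of [12] is $\rho(\Omega)=\min_l|\Omega_l|/t$.

**Corollary 5.2.** If $t$ is prime, then

$$n\rho(\Omega)-p\le\tau(A_\Omega)\le m-p.$$

The bounds coincide when all channels have the same number of observed slots, wherever those slots lie.

*Proof.* The upper bound is (4.1) with $H=\{0\}$. Put $\beta=t\rho(\Omega)$, and let $C\neq\emptyset$ satisfy $C+\Omega\ne\Sigma$. Cauchy–Davenport, applied in a channel that is not covered, gives $|C|+\beta-1<t$. Applied in every channel, it then gives $|C+\Omega_l|\ge|C|+\beta-1$. Hence $\gamma(\Omega)\ge p(\beta-1)$. ∎

### 5.3 Image Inpainting and Compressive Imaging

Let $G=\mathbb Z_N^2$ act on $N\times N$ images, and remove a square hole of side at most $N/2$. A coset of a nontrivial subgroup projects, in some coordinate, onto a coset of a nontrivial subgroup of $\mathbb Z_N$. Such a coset does not fit in $N/2$ consecutive positions. Only $H=\{0\}$ is therefore admissible in (4.2), and the capacity is $m-1$.

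For generic measurements of the same images and $k<n/2$, Theorem 4.4 gives the exact condition $m>k+1$. The cyclic theorem of [13] applies here only through a cyclic subgroup. Such a subgroup has multiplicities at least $N$, so that theorem requires $m>2k+N+1$.

### 5.4 Discussion

Our positive results concern typical models, whereas [13, Theorem 9] covers each model for almost every operator. Neither statement implies the other. Some restriction on the model is unavoidable for a fixed operator, as shown in Section 2.2.

The experimental observation in [13] comes without a formal definition of "typical". Definition 2.2 is our formalization. It does not cover genericity within a narrower class, such as linear generators.

We do not treat infinite groups, sample complexity or efficient algorithms. For multichannel masks with unequal channels, and for actions with $d_0<\lceil\kappa\rceil$, Theorem 4.2 is exact but our closed-form bounds may leave a gap.

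## 6 Conclusion

Lifting a signal to its orbit turns model identification into a count of linear constraints. For typical models this count gives the exact threshold of every fixed operator. For masks under translations the threshold is governed by subgroups. For generic operators and permutation actions it is the value $k+\kappa$ suggested by experiments.

## Appendix A. Proofs of Lemmas 3.2 and 3.3

### A.1 Proof of Lemma 3.2

Let $\Lambda:(\mathbb R^n)^j\to\mathbb R^q$ be a linear surjection with kernel $E$, and put $\Psi(W,\mathbf y)=\Lambda\big((F_W(y_i))_i\big)$. The tuples of distinct points form a countable union of compact subsets of $\prod_iM_i$. It suffices to treat one such subset $K$, with $W$ restricted to a ball.

For $\mathbf y\in K$, the vectors $\phi(y_i)$ are independent. The affine map $W\mapsto\Psi(W,\mathbf y)$ is therefore onto. By compactness, the $q$-th singular value of its linear part is bounded below on $K$. Also, $\Psi$ is Lipschitz in $\mathbf y$, uniformly over the ball.

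Fix $0<\eta<q-\sum_ik_i$. Cover $K$ by $O(\delta^{-\sum_i k_i-\eta})$ balls of radius $\delta$ centred in $K$. If $\Psi(W,\cdot)$ has a zero in the ball centred at $\mathbf y$, then $|\Psi(W,\mathbf y)|=O(\delta)$. The set of such $W$ has measure $O(\delta^q)$.

The exceptional set thus has outer measure $O(\delta^{q-\sum_i k_i-\eta})$, which tends to $0$ with $\delta$. ∎

### A.2 Proof of Lemma 3.3

**Step 1: the constraint graph.** Partition $G$ into the classes

$$C_{i,a}=\{g:\iota(g)=i,\ h(g)-g=a\}.$$

Let $J_i\ge1$ be the number of nonempty classes with first index $i$. The equations (3.1) read

$$v(s)=f_i(s+a)\qquad\text{for all }s\in C_{i,a}+\Omega.\tag{A.1}$$

Since the pattern is nontrivial, $C_{i,a}+\Omega\ne\Sigma$ for every class.

Form a bipartite graph with left vertices $s\in\Sigma$ and right vertices $(i,s')\in[j]\times\Sigma$. For each equation (A.1), join $s$ to $(i,s+a)$ by an edge labelled $(i,a)$. The endpoints of an edge determine its label, so the graph is simple.

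The space $S_\pi$ consists of the functions on the vertices that are constant on each connected component.

**Step 2: anchor edges.** Fix one site $\omega_l\in\Omega$ in each channel $l$. Every left vertex has a unique representation $s=g+\omega_l$. Call the edge at $s$ with label $(\iota(g),h(g)-g)$ its *anchor*.

Each left vertex has exactly one anchor. The label $(i,a)$ appears on $|C_{i,a}+\Omega|$ edges, of which $p|C_{i,a}|$ are anchors. By (3.2), every nonempty class therefore labels at least $\gamma(\Omega)$ non-anchor edges.

Give each non-anchor edge of source $i$ the weight $1/J_i$. The total weight is then at least $j\gamma(\Omega)$.

Every component contains a right vertex, because every left vertex has an anchor. The projection of $S_\pi$ onto the sources is thus injective, and

$$q_\pi([j])=\sum_{\text{components}}\big(\text{number of right vertices}-1\big).\tag{A.2}$$

It remains to bound the weight of each component by its term in (A.2).

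**Step 3: one component.** An isolated right vertex has weight $0$ and contributes $0$ to (A.2). Consider a component with $L\ge1$ left vertices. For source $i$, let $R_i$, $e_i$ and $L_i$ be its numbers of right vertices, edges and anchors in this component. Then $\sum_iL_i=L$ and $e_i\ge L_i$.

A right vertex of source $i$ has at most one edge with each label, and at most one edge to each left vertex. Hence

$$e_i\le R_i\min\{J_i,L\}.$$

If $J_i\le L$, then

$$\frac{e_i-L_i}{J_i}\le R_i-\frac{L_i}{J_i}\le R_i-\frac{L_i}{L}.$$

If $J_i>L$, then $e_i-L_i\ge0$ gives

$$\frac{e_i-L_i}{J_i}\le\frac{e_i-L_i}{L}\le R_i-\frac{L_i}{L}.$$

Summing over $i$ shows that the component has weight at most $\sum_iR_i-1$. Summing over the components and using (A.2) gives $j\gamma(\Omega)\le q_\pi([j])$. ∎

## Appendix B. Proof of Theorem 4.2

### B.1 Identification below the Threshold

For each nontrivial pattern, choose a nonempty $I$ with $q_\pi(I)\ge\tau(A)|I|>k|I|$. Apply Lemma 3.2 to the projection of $S_\pi$ onto the sources in $I$. Take $W$ outside the finite union of the resulting null sets.

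Let $v\in\widehat{X}_{F_W}$. For each $g$, choose $h(g)\in G$ and $z_g\in M$ with

$$AT_gv=AT_{h(g)}F_W(z_g).$$

List the distinct points among the $z_g$ as $y_1,\dots,y_j$, and define $\iota$ by $z_g=y_{\iota(g)}$. Then $(v,F_W(y_1),\dots,F_W(y_j))$ lies in the solution space of the pattern $(\iota,h)$.

By the choice of $W$, this pattern is trivial. Hence $v=T_aF_W(y_i)$ for some $a$ and $i$, and so $v\in X_{F_W}$.

### B.2 Robust Failure from the Threshold On

Choose a nontrivial pattern with $q_\pi(I)\le k|I|$ for all $I$. A real vector space is not a finite union of proper subspaces. There is therefore a point $(v^\circ,f^\circ)\in S_\pi$ such that no $f_i^\circ$ lies in the orbit of $v^\circ$.

**Step 1: transverse directions.** Let $E$ be the projection of $S_\pi$ onto all sources, and put $q=q_\pi([j])$. Write $E=\ker\Lambda$, where $\Lambda f=\sum_i\Lambda_if_i$ maps onto $\mathbb R^q$.

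The functionals that vanish on the projection of $E$ onto $I$ correspond to the vectors $\xi\in\mathbb R^q$ with $\xi^{\mathsf T}\Lambda_i=0$ for all $i\notin I$. Thus

$$\dim\sum_{i\notin I}\operatorname{range}\Lambda_i=q-q_\pi(I).$$

Apply Theorem 2.4 to $k$ copies of each subspace $\operatorname{range}\Lambda_i$. Given a subfamily, let $I$ be the set of indices with no copy in it. The expression in that theorem is at least $q-q_\pi(I)+k|I|\ge q$.

We obtain matrices $U_i\in\mathbb R^{n\times k}$ such that

$$B(z_1,\dots,z_j)=\sum_i\Lambda_iU_iz_i$$

maps onto $\mathbb R^q$. Let $Z=(Z_1,\dots,Z_j)$ be a linear right inverse of $B$.

**Step 2: the generator.** Choose disjoint closed balls of radius $r$ in $[0,1]^k$, with centres $y_1,\dots,y_j$. Take $r$ so small that $f_i^\circ+U_iz$ avoids the orbit of $v^\circ$ whenever $|z|\le r$. Let $F_1$ be a Lipschitz map on the cube with $F_1(y_i+z)=f_i^\circ+U_iz$ for $|z|\le r$.

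Let $\chi$ be the distance to the union of the balls, and put $F=F_1+\chi w$ with $w\in\mathbb R^n$. The image of $F$ meets the orbit of $v^\circ$ only if

$$w=\frac{T_av^\circ-F_1(y)}{\chi(y)}$$

for some $a$ and some $y$ with $\chi(y)>0$. These values form finitely many locally Lipschitz images of a subset of $\mathbb R^k$. They form a null set because $k<n$. Choose any other $w$. Then

$$\eta:=\operatorname{dist}(v^\circ,X_F)>0.$$

**Step 3: perturbation.** Let $F'$ be continuous with $\|F'-F\|_\infty\le\varepsilon$. For $u\in\mathbb R^q$ with $|Zu|\le r$, put $f(u)=(F'(y_i+Z_iu))_i$. Since $\Lambda f^\circ=0$ and $BZu=u$,

$$\Lambda f(u)=u+e(u),\qquad |e(u)|\le C\varepsilon,$$

where $e$ is continuous and $C$ does not depend on $F'$ or $\varepsilon$.

For small $\varepsilon$, the map $-e$ sends the ball $|u|\le C\varepsilon$ into itself. Brouwer's fixed point theorem [2] gives a point $u$ of this ball with $\Lambda f(u)=0$. Thus $f(u)\in E$ and $|f(u)-f^\circ|=O(\varepsilon)$.

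A fixed linear right inverse of the projection $S_\pi\to E$ now gives $v$ with $(v,f(u))\in S_\pi$ and $|v-v^\circ|=O(\varepsilon)$. By (3.1), $v\in\widehat X_{F'}$. On the other hand, $\operatorname{dist}(v,X_{F'})\ge\eta-O(\varepsilon)$, which is positive for small $\varepsilon$.

Finally, with $F_0=F$, identification fails for all $W$ in a neighbourhood of $0$. This proves the last assertion of the theorem. ∎

## Appendix C. Proof of Theorem 4.3

The lower bound in (4.1) is Lemma 3.3, with $I=[j]$ in Definition 4.1.

For the upper bound, let $H$ be a subgroup with $\Omega+H\ne\Sigma$, and let $C_1,\dots,C_j$ be its cosets. Take $h(g)=g$, and let $\iota(g)$ be the index of the coset of $g$. The equations say that $v=f_i$ on $B_i=C_i+\Omega$.

Since $B_i\ne\Sigma$, there is a solution in which $f_i\ne0$ and all other vectors vanish. This holds for every $i$, so the pattern is nontrivial.

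A family $(f_i)_{i\in I}$ extends to a solution exactly when its members agree on the overlaps of the sets $B_i$. The union of these sets contains at least $|I||H|$ sites in each channel. Therefore

$$q_\pi(I)=\sum_{i\in I}|B_i|-\Big|\bigcup_{i\in I}B_i\Big|\le|I|\big(|\Omega+H|-p|H|\big).$$

This proves (4.1).

Now let $\Omega=\Omega_0\times[p]$, and let $C$ attain the minimum in (3.2). Let $H$ be the stabilizer of $C+\Omega_0$. A translate of $\Omega_0+H$ lies in $C+\Omega_0\ne G$, so $H$ is admissible in (4.2). By Theorem 2.3,

$$\gamma(\Omega)=p\big(|C+\Omega_0|-|C|\big)\ge p\big(|\Omega_0+H|-|H|\big).$$

The two bounds in (4.1) therefore coincide. ∎

## Appendix D. Proof of Theorem 4.4

Let $\mathbb K$ be the countable field generated by the entries of the $T_g$. For almost every $A$, the entries of $A$ are algebraically independent over $\mathbb K$. Fix such an $A$.

Write $\alpha_1,\dots,\alpha_m$ for its rows, $A_b$ for the matrix of its first $b$ rows, and $\mathbb K_b$ for the field generated over $\mathbb K$ by the entries of $A_b$. Algebraic independence gives

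$$\alpha_b\cdot w\ne0\qquad\text{for every nonzero }w\in\mathbb K_{b-1}^n.\tag{D.1}$$

We also use the fact that the real solution space of a linear system with coefficients in $\mathbb K_b$ has a basis with entries in $\mathbb K_b$.

**Upper bound.** The space $V_0$ of invariant vectors has a basis over $\mathbb K$, so $\dim AV_0=\min\{m,d_0\}$. The solution space of the constant pattern contains every $(v,f)$ with $v\in V_0$ and $Af=Av$. For this pattern, therefore, $q_\pi(\{1\})\le m-\min\{m,d_0\}$.

**Lower bound.** Put $r=\lceil\kappa\rceil$. We may assume $m>r$.

We first show that

$$v\longmapsto(A_rT_gv)_{g\in G}\quad\text{is injective.}\tag{D.2}$$

Since $c_\lambda\le rs_\lambda$ for all $\lambda$, the complexified action embeds in $r$ copies of the regular representation [9]. That is, there is a linear injection $\Phi$ from $\mathbb C^n$ to the functions $G\to\mathbb C^r$ with $\Phi(T_gv)(x)=\Phi(v)(xg)$.

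Let $Qv$ be the value of $\Phi(v)$ at the identity. Then $QT_gv=\Phi(v)(g)$, so (D.2) holds with $Q$ in place of $A_r$. Some maximal minor of the stacked matrix is thus a nonzero polynomial over $\mathbb K$ in the entries of the $r$ rows. It does not vanish at $A_r$, which proves (D.2).

Now fix a nontrivial pattern with $j$ sources. Let $S_b$ be its solution space with $A_b$ in place of $A$, so that $S_m=S_\pi$. Put

$$N_{i,b}=\bigcap_{g:\,\iota(g)=i}\ker\big(A_bT_{h(g)}\big).$$

Call source $i$ *saturated* if $N_{i,m}=\{0\}$.

*Case 1: at least two sources are saturated.* Let $I$ consist of two saturated sources. On $S_\pi$, both are determined by $v$. Their joint projection has dimension at most $n$, so $q_\pi(I)/|I|\ge n/2$.

*Case 2: at most one source is saturated.* Relabel so that sources $2,\dots,j$ are unsaturated. Choose $g_i$ with $\iota(g_i)=i$, and put

$$\ell_i(v,f)=T_{g_i}v-T_{h(g_i)}f_i.$$

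For $r<b\le m$, we claim that the map

$$S_{b-1}\to\mathbb R^j,\qquad (v,f)\mapsto\big(\alpha_b\cdot\ell_i(v,f)\big)_{i\in[j]}\tag{D.3}$$

is onto.

For $i\ge2$, the space $N_{i,b-1}\supseteq N_{i,m}$ contains a nonzero vector $w$ over $\mathbb K_{b-1}$. The point with $f_i=w$ and all other vectors zero lies in $S_{b-1}$. By (D.1), its image is a nonzero multiple of the $i$-th coordinate vector.

Since the pattern is nontrivial, $\ell_1$ does not vanish identically on $S_m\subseteq S_{b-1}$. It is therefore nonzero at some point of $S_{b-1}$ with entries in $\mathbb K_{b-1}$. By (D.1), the image of this point has nonzero first coordinate. This proves the claim.

The space $S_b$ lies in the kernel of (D.3), so $\dim S_b\le\dim S_{b-1}-j$. By (D.2), the sources determine $v$ on $S_r$, and hence $\dim S_r\le jn$. It follows that

$$q_\pi([j])\ge jn-\dim S_m\ge j(m-r).$$

The two cases give the lower bound in (4.3). The remaining assertions follow from Theorem 4.2 and from $\kappa=d_0$ for permutation actions. ∎

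## Appendix E. Proof of Proposition 4.5

Call $y\in M$ *good for $W$* if

$$AT_gF_W(y)\ne AT_hF_W(y')\qquad\text{for all }y'\in M\setminus\{y\}\text{ and all }g,h\in G.$$

The equation $AT_gf=AT_hf'$ defines a subspace of codimension $m\ge\tau(A)>k$. By Lemma 3.2 with $M_1=\{y\}$ and $M_2=M$, each fixed $y$ is good for almost every $W$.

The set of pairs $(W,y)$ that are not good is $\sigma$-compact. By Fubini's theorem, for almost every $W$ the good points form a Borel set $M_0$ with $\nu(M_0)=1$. Fix such a $W$ for which $A$ also identifies $X=X_{F_W}$, and write $F=F_W$ and $P=P_W$.

Let $P'$ be invariant with $A_\#P'=A_\#P$. Then $Av\in AX$ for $P'$-almost every $v$. Invariance gives $P'(\widehat X)=1$, and so $P'(X)=1$.

For compact $K\subseteq M_0$, put $X_K=\bigcup_gT_gF(K)$. Goodness gives $X\cap A^{-1}(AX_K)=X_K$. Hence

$$P'(X_K)=A_\#P'(AX_K)=A_\#P(AX_K)\ge\nu(K).$$

Let $B$ be an invariant Borel set. Taking the supremum over compact $K\subseteq M_0\cap F^{-1}(B)$ gives

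$$P'(B)\ge\nu(F^{-1}(B))=P(B).$$

The same inequality for the complement of $B$ gives equality. Thus $P$ and $P'$ integrate bounded invariant Borel functions identically. Both measures are invariant, so any bounded Borel function may be replaced by its average over $G$. Therefore $P'=P$. ∎
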